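# UNIQUENESS, NORM WELL-POSEDNESS AND POROSITY IN THE MINIMIZATION OF INCREASING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $K$ be a closed subset of a Banach space ordered by a closed normal cone. Zaslavski proved that increasing lower semicontinuous functions on $K$ which are bounded below attain their infima outside a σ-porous set, provided that the cone is fully regular and that either the functions are coercive or $K$ is bounded from below. For uniqueness he needed a further hypothesis on the minimal elements of $K$. We remove this hypothesis and strengthen the conclusion: outside a σ-porous set, the solution is unique and approximate solutions of nearby problems converge to it in norm. When $K$ is bounded from below, a regular cone suffices. Both conditions on the cone are necessary if the results are to hold for all such $K$. For an arbitrary normal cone and a separable (more generally, weakly countably determined) set $K$, the problems which are solvable but not well posed form a σ-porous set.

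## 1. Introduction

In the absence of compactness, an individual minimization problem may have no solution. One can nevertheless often show that most problems in a given complete metric space are solvable, and even well posed (see [3, 4, 5, 8]). This paper concerns results of this kind for the problem

$$f(x)\longrightarrow\min,\qquad x\in K. \tag{1.1}$$

Here $K$ is a nonempty closed subset of a real Banach space $X$ ordered by a closed convex cone $X_+$. The function $f:K\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, has a finite infimum, and is increasing, that is, $x\le y$ implies $f(x)\le f(y)$. We assume that the cone is *normal*: there is $N\ge1$ such that

$$0\le x\le y\quad\Longrightarrow\quad \|x\|\le N\|y\|. \tag{1.2}$$

The cone is *regular* if every decreasing sequence with a lower bound converges. It is *fully regular* if every norm bounded decreasing sequence converges (see [9]). By (1.2), full regularity implies regularity. The usual cone is fully regular in $L_p$ for $1\le p<\infty$, regular but not fully regular in $c_0$, and not regular in $C[0,1]$.

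Generic solvability of (1.1) was established by Rubinov and Zaslavski [11]. The strongest earlier results known to us are those of Zaslavski [15, Theorems 4.2–4.7]. He assumes that $N=1$, that the cone is fully regular (his property (A)), and that either the functions are coercive or $K$ is bounded from below. He proves that, outside a σ-porous set, the problem has a greatest solution $\bar x$, and that approximate solutions $x$ of nearby problems satisfy $x\le\bar x+u$ with $\|u\|$ small.

Uniqueness is obtained in [15] under an additional property (C): the minimal elements of $K$ form a closed set, and each point of $K$ majorizes one of them. Property (C) can fail for compact subsets of the plane. Even when it holds, the one-sided estimate does not imply that minimizing sequences converge (Example 2.3).

For each of the function spaces of [15], including those of continuous, convex and quasiconvex functions, we prove that the following statements hold outside a σ-porous set (Theorem 4.1). Property (C) is not assumed. Well-posedness includes uniqueness of the solution and norm convergence to it of approximate solutions of nearby problems.

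1. If the cone is fully regular, then either the problem is well posed or every minimizing sequence tends to infinity in norm. In particular, coercive problems are well posed.
2. If the cone is regular and $K$ is bounded from below, then the problem is well posed.
3. If the cone is regular, or if $K$ is weakly countably determined (for instance, separable), then the problem is either well posed or has no solution.

The conditions on the cone in statements 1 and 2 are optimal. If one of them fails, the corresponding statement fails on some bounded closed convex set, and on that set it is the *solvable* problems that form a σ-porous set (Theorem 5.1). Statement 3 does not extend to all closed subsets of $\ell_\infty$ (Example 5.3).

The porosity principles of Deville and Revalski [5], Bachir [1], and Georgiev, Zhelinski and Zlatanov [6] use perturbations which nearly attain their infimum at a prescribed point and have a small, or nearly compact, sublevel set containing it. Increasing perturbations generally cannot do this, because such a sublevel set contains every point of $K$ below the prescribed one.

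We use the framework of [15], the functional $\lambda$ of [11], and the perturbations built from it in those papers. There are two new steps. First, we show that, outside a σ-porous set, minimizing sequences which asymptotically majorize all others can be found inside prescribed subsets of $K$. Second, another porosity argument turns the one-sided estimate into a two-sided one. That argument is similar in spirit to the one of Preiss and Zajíček [10] on Fréchet differentiability.

We use porosity with respect to a pair of metrics, as introduced in [14]. Let $d_w\le d_s$ be metrics on a set $\mathcal A$, and let $B_w(a,r)$ denote the closed $d_w$-ball. A set $E\subset\mathcal A$ is *porous* if there are $\alpha\in(0,1)$ and $r_1>0$ such that, for all $a\in\mathcal A$ and $r\in(0,r_1]$, some $\bar a\in\mathcal A$ satisfies

$$d_s(a,\bar a)\le r,\qquad B_w(\bar a,\alpha r)\cap E=\emptyset. \tag{1.3}$$

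A countable union of porous sets is *σ-porous*. Such a set is of the first category in $(\mathcal A,d_s)$, so its complement is dense when $d_s$ is complete.

Section 2 treats a single cost function. Section 3 contains the variational principle from which the results follow. It is applied in Section 4, and its assumptions are examined in Section 5.

## 2. Well-posedness and leading sequences

Following [11], set

$$\lambda(x)=\inf\{\|u\|:u\ge x\}=\operatorname{dist}(x,-X_+),\qquad x\in X.$$

This functional is sublinear, increasing and 1-Lipschitz, and it vanishes exactly on $-X_+$. If $u\ge x$ and $w\ge-x$, then $0\le x+w\le u+w$, so $\|x\|\le N\|u+w\|+\|w\|$. Therefore

$$\|x\|\le(N+1)\bigl(\lambda(x)+\lambda(-x)\bigr). \tag{2.1}$$

Every positive functional $\varphi\in X^*$ satisfies $\varphi(x)\le\|\varphi\|\lambda(x)$. We also use Krein's theorem: when the cone is normal, every element of $X^*$ is a difference of two positive elements of $X^*$ (see [12, Chapter V, §3]).

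Let $\mathcal A$ be a set with metrics $d_w\le d_s$. For each $a\in\mathcal A$, let $f_a:K\to\mathbb R\cup\{+\infty\}$ be a lower semicontinuous function, not necessarily increasing, whose infimum $v(a)$ is finite. Put

$$S_a(s)=\{x\in K:f_a(x)\le v(a)+s\},\qquad s\ge0.$$

The problem for $f_a$ is *well posed* if it has a solution $x_a$ with the following property: for every $\epsilon>0$ there is $t>0$ such that $d_w(a,b)\le t$ and $x\in S_b(t)$ imply

$$|f_b(x)-v(a)|<\epsilon,\qquad \|x-x_a\|<\epsilon. \tag{2.2}$$

In this case $x_a$ is the only solution, and every minimizing sequence converges to it. If $\|x-x_a\|$ is replaced by $\lambda(x-x_a)$ in (2.2), we say that the problem is *order well posed*. This weaker notion is the one called strong well-posedness in [15].

Call a sequence $(x_n)$ *almost decreasing* if $\sum_n\lambda(x_{n+1}-x_n)<\infty$. Since $\lambda$ is subadditive, this property passes to subsequences. The first assertion of the next lemma is a device from [15, Proposition 2.1]. The second is the classical abstract form of Dini's theorem.

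**Lemma 2.1.** *Let $(x_n)$ be almost decreasing. Then there is a decreasing sequence $(y_n)$ in $X$ with $\|x_n-y_n\|\to0$. If $(x_n)$ has a weak cluster point, then it converges in norm.*

*Proof.* Choose $u_n\ge x_{n+1}-x_n$ with $\sum\|u_n\|<\infty$, and put $y_n=x_n+\sum_{i\ge n}u_i$. This proves the first assertion.

Let $z$ be a weak cluster point of $(x_n)$, and hence of $(y_n)$. The set $y_n-X_+$ is weakly closed and contains $y_k$ for $k\ge n$. Thus $z\le y_n$ for all $n$. Given $\epsilon>0$, Mazur's theorem provides a finite convex combination $w$ of the $y_k$ with $\|w-z\|<\epsilon$. For all large $n$ we have $0\le y_n-z\le w-z$, and so $\|y_n-z\|\le N\epsilon$. □

For $y\in X$, define

$$h_a(y)=\inf_{s>0}\ \sup_{x\in S_a(s)}\lambda(x-y)\in[0,\infty].$$

For all $y,y'\in X$ and every minimizing sequence $(w_k)$ of $f_a$,

$$h_a(y)\le h_a(y')+\lambda(y'-y),\qquad \limsup_k\lambda(w_k-y)\le h_a(y). \tag{2.3}$$

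A minimizing sequence $(x_n)$ of $f_a$ is called *leading* if $h_a(x_n)\to0$.

We need two countability properties of $K$. We call $K$ *weakly countably determined* if there are weak* closed sets $W_1,W_2,\dots\subset X^{**}$ such that, for every $x\in K$ and $\xi\in X^{**}\setminus X$, some $W_j$ contains $x$ but not $\xi$. For $K=X$ this is the notion of Vašák [13].

The property holds whenever $K$ lies in the closure of a union of weakly compact sets $Q_1,Q_2,\dots$. Indeed, one can take the sets $Q_i+k^{-1}B_{X^{**}}$, $i,k\ge1$, where $B_{X^{**}}$ is the closed unit ball. In particular, it holds if $K$ is separable or $X$ is weakly compactly generated.

We call $K$ *countably separated* if some sequence $(\varphi_i)$ in $X^*$ separates the points of $K$. By Krein's theorem, we may and do take the $\varphi_i$ positive.

Fix a countable family $\mathcal C$ of subsets of $K$ consisting of:

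- the set $K$ itself;
- the sets $K\cap W_j$, if $K$ is weakly countably determined;
- the sets $\{x\in K:\varphi_i(x)\le t\}$ with $t$ rational, if $K$ is countably separated.

Consider the following property of $a\in\mathcal A$:

**(P)** every member of $\mathcal C$ which contains a minimizing sequence of $f_a$ contains a leading sequence of $f_a$.

We will combine it with one of these conditions:

**(B1)** $f_a$ has a norm bounded minimizing sequence, and either $X_+$ is fully regular or all bounded subsets of $K$ are relatively weakly compact;

**(B2)** $f_a$ has a minimizing sequence with a lower bound in $X$, and $X_+$ is regular;

**(B3)** $f_a$ attains its infimum, and $K$ is weakly countably determined;

**(B4)** every almost decreasing sequence in $K$ converges.

The requirements on $f_a$ in (B1)–(B3) are necessary for solvability.

**Proposition 2.2.** *Let $a$ have property (P).*

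1. *If one of (B1)–(B4) holds, then $f_a$ has a minimizer $x_a$ with $h_a(x_a)=0$.*
2. *If $K$ is countably separated, then $f_a$ has at most one minimizer.*

*Proof.* Since $K\in\mathcal C$, there is a leading sequence. By (2.3), we can choose inductively a subsequence $(x_n)$ of it such that $h_a(x_n)<2^{-n}$ and $\lambda(x_{n+1}-x_n)<2^{-n}$. Thus $(x_n)$ is leading and almost decreasing.

For assertion 1 it suffices to show that $(x_n)$ converges. Its limit $x_a\in K$ is then a minimizer by lower semicontinuity, and $h_a(x_a)\le h_a(x_n)+\|x_n-x_a\|\to0$. This settles the case (B4).

Let $(y_n)$ be given by Lemma 2.1. For $k\ge n$ we have $y_k\le y_n$, so

$$h_a(y_n)\le h_a(x_k)+\lambda(x_k-y_n)\le h_a(x_k)+\|x_k-y_k\|.$$

Letting $k\to\infty$ gives $h_a(y_n)=0$. Hence every minimizing sequence $(w_k)$ satisfies

$$\lim_k\lambda(w_k-y_n)=0\qquad\text{for all }n. \tag{2.4}$$

Suppose that some minimizing sequence $(w_k)$ is bounded. From $\lambda(-y_n)\le\lambda(-w_k)+\lambda(w_k-y_n)$ and (2.4) we obtain $\lambda(-y_n)\le\sup_k\|w_k\|$. Also $\lambda(y_n)\le\lambda(y_1)$. By (2.1), the sequences $(y_n)$ and $(x_n)$ are bounded. Under (B1), they converge by full regularity or by Lemma 2.1.

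Under (B2), let $(w_k)$ be a minimizing sequence with a lower bound $z$. Then $\lambda(z-y_n)\le\lambda(w_k-y_n)$ for every $k$, so (2.4) gives $z\le y_n$ for all $n$. By regularity $(y_n)$ converges, and so does $(x_n)$.

For the remaining assertions, let $(w_k)$ be a minimizing sequence, $(z_n)$ a leading sequence, and $\varphi\in X^*$ positive. By (2.3), $\limsup_k\varphi(w_k)\le\varphi(z_n)+\|\varphi\|h_a(z_n)$ for all large $n$. Therefore

$$\limsup_k\varphi(w_k)\le\liminf_n\varphi(z_n). \tag{2.5}$$

Assume (B3), and let $\hat x$ be a minimizer. The constant sequence $\hat x$ is minimizing, so $(x_n)$ is bounded, as shown above. Let $\xi\in X^{**}$ be a weak* cluster point of $(x_n)$.

Given any leading sequence $(z_n)$, apply (2.5) to $(x_n)$ and $(z_n)$ in both orders. It follows that, for positive $\varphi$, the sequences $\varphi(x_n)$ and $\varphi(z_n)$ have a common limit, which must be $\xi(\varphi)$. By Krein's theorem, every leading sequence converges weak* to $\xi$.

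If $\hat x\in W_j$, then (P) gives a leading sequence in $K\cap W_j$, and hence $\xi\in W_j$. By the choice of the sets $W_j$, this forces $\xi\in X$. Lemma 2.1 now shows that $(x_n)$ converges in norm. Assertion 1 is proved.

Finally, suppose that $K$ is countably separated and that $x,x'$ are distinct minimizers. After interchanging them if necessary, $\varphi_i(x)<t<\varphi_i(x')$ for some $i$ and some rational $t$. By (P), there is a leading sequence $(z_n)$ with $\varphi_i(z_n)\le t$. This contradicts (2.5) with $w_k=x'$. □

**Example 2.3.** In $\mathbb R^2$ with the usual order, the compact set

$$\{(t,-t):0\le t\le1\}\cup\{(1,-2)\}$$

fails property (C), since all its points except $(1,-1)$ are minimal.

In $\ell_2$, let $K=\{0\}\cup\{n^{-1}e_1-e_n:n\ge2\}$, where $e_n$ are the unit vectors. This set is closed and bounded, and all its points are minimal, so (C) holds. Consider the family consisting of the single function $f=\lambda|_K$. Its problem is order well posed and has the unique solution $0$. However, $f(n^{-1}e_1-e_n)=1/n$, so there is a minimizing sequence with no convergent subsequence.

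## 3. The variational principle

We impose three hypotheses. The first, which is already in force, and the third are taken from [15].

**(H1)** The number $v(a)$ is finite for every $a\in\mathcal A$.

**(H2′)** For every $\epsilon\in(0,1)$ and every integer $m\ge1$, there are $\delta,r_0\in(0,1]$ with the following property. If $v(a)\le m$, $r\in(0,r_0]$ and $y\in S_a(\delta r)$, then some $\bar a\in\mathcal A$ satisfies

$$d_s(a,\bar a)\le r,\qquad \lambda(x-y)\le\epsilon\quad\text{for all }x\in S_{\bar a}(\delta r). \tag{3.1}$$

**(H3)** For every integer $m\ge1$, there are $\beta\in(0,1)$ and $\rho>0$ such that $|f_a(x)-f_b(x)|\le r$ whenever $r\in(0,\rho]$, $d_w(a,b)\le\beta r$ and $\min\{f_a(x),f_b(x)\}\le m$.

Hypothesis (H2′) differs from (H2) of [15] in two ways. It does not ask for bounded sublevel sets, and it requires that the approximate minimizer $y$ can be prescribed. Some strengthening of (H2) is unavoidable, because the one-element family of Example 2.3 satisfies all the hypotheses of [15, Theorems 3.1 and 3.2]. Section 4 shows that (H2′) holds in every space to which those theorems were applied in [15].

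**Theorem 3.1.** *Let $X_+$ be normal, and assume (H1), (H2′) and (H3). Then there is a set $\mathcal F\subset\mathcal A$, whose complement is σ-porous with respect to $(d_w,d_s)$, such that the following assertions hold for every $a\in\mathcal F$.*

1. *If the problem for $f_a$ is order well posed, then it is well posed.*
2. *If one of (B1)–(B4) holds, then the problem for $f_a$ is well posed.*
3. *If $K$ is countably separated, then $f_a$ has at most one minimizer.*

The proof uses two lemmas.

**Lemma 3.2.** *Assume (H1) and (H3). For every integer $m\ge1$, there are $L\ge1$ and $t_0\in(0,1/L]$ such that, if $v(a)\le m$, $t\in(0,t_0]$, $d_w(a,b)\le t$ and $s\in[0,1]$, then*

$$|v(a)-v(b)|\le Lt,\qquad S_a(s)\subset S_b(s+2Lt),\qquad S_b(s)\subset S_a(s+2Lt). \tag{3.2}$$

*Proof.* Take $\beta$ and $\rho\le1$ from (H3) for $m+2$. Put $L=1/\beta$ and $t_0=\beta\rho$. Then $|f_a-f_b|\le Lt\le1$ wherever one of the two functions is at most $m+2$.

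This applies on $S_a(1)$, so $v(b)\le v(a)+Lt\le m+1$. It therefore also applies on $S_b(1)$, so $v(a)\le v(b)+Lt$. The two inclusions follow from these estimates. □

**Lemma 3.3.** *Assume (H1), (H2′) and (H3). For every $\epsilon\in(0,1)$ and every integer $m\ge1$, there are $\alpha\in(0,1)$ and $r_1>0$ with the following property. Suppose that $a,p\in\mathcal A$ and*

$$r\in(0,r_1],\qquad v(p)\le m,\qquad d_w(a,p)\le\alpha r,\qquad y\in S_p(\alpha r).$$

*Then there is $\bar a\in\mathcal A$ with $d_s(a,\bar a)\le r$ such that*

$$h_b(y)\le\epsilon\quad\text{and}\quad S_p(\alpha r)\subset S_b(\epsilon)\qquad\text{for all }b\in B_w(\bar a,\alpha r). \tag{3.3}$$

*Proof.* Take $\delta,r_0$ from (H2′) for $\epsilon$ and $m+1$. Take $L,t_0$ from Lemma 3.2 for $m+1$. Set

$$\alpha=\frac{\delta}{3L},\qquad r_1=\min\Bigl\{r_0,\frac{t_0}{3},\frac{\epsilon}{7L}\Bigr\},$$

and note that $(1+2L)\alpha\le\delta$.

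By (3.2), $v(a)\le m+1$ and $y\in S_a(\delta r)$. Thus (H2′) provides $\bar a$ satisfying (3.1). Since $d_w(p,\bar a)\le2r\le t_0$, we also have $v(\bar a)\le m+1$.

Let $b\in B_w(\bar a,\alpha r)$. By (3.2), $S_b(\alpha r)\subset S_{\bar a}(\delta r)$, so (3.1) gives $h_b(y)\le\epsilon$. Moreover, $d_w(p,b)\le3r\le t_0$. Hence

$$S_p(\alpha r)\subset S_b(\alpha r+6Lr)\subset S_b(\epsilon).\qquad\square$$

*Proof of Theorem 3.1.* **Step 1. Property (P) holds outside a σ-porous set.** Let $C\in\mathcal C$, and let $m\ge1$ and $n\ge2$ be integers. Denote by $E(C,m,n)$ the set of all $p\in\mathcal A$ such that $v(p)\le m$, the set $C$ contains a minimizing sequence of $f_p$, and

$$h_p(y)>1/n\qquad\text{for all }y\in C\cap S_p(1/n).$$

We show that $E=E(C,m,n)$ is porous. Take $\alpha,r_1$ from Lemma 3.3 for $\epsilon=1/n$ and $m$. Let $a\in\mathcal A$ and $r\in(0,r_1]$. If $B_w(a,\alpha r)$ misses $E$, then (1.3) holds with $\bar a=a$.

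Otherwise choose $p\in E\cap B_w(a,\alpha r)$ and $y\in C\cap S_p(\alpha r)$, and let $\bar a$ be given by Lemma 3.3. For every $b\in B_w(\bar a,\alpha r)$, we have $y\in C\cap S_b(1/n)$ and $h_b(y)\le1/n$. Thus $b\notin E$, which proves (1.3).

Suppose that $a$ belongs to none of the sets $E(C,m,n)$, and that $C\in\mathcal C$ contains a minimizing sequence of $f_a$. Then for each $n\ge2$ there is $z_n\in C\cap S_a(1/n)$ with $h_a(z_n)\le1/n$. These points form a leading sequence. Hence $a$ has property (P).

**Step 2. The reverse estimate.** Let $\mathcal O$ be the set of all $p\in\mathcal A$ for which $f_p$ has a minimizer $x_p$ with $h_p(x_p)=0$. Such a point is the greatest minimizer, so it is determined by $p$.

For integers $m\ge1$ and $k\ge n\ge2$, let $G(m,n,k)$ consist of all $p\in\mathcal O$ such that $v(p)\le m$ and the following two conditions hold:

$$\lambda(x-x_p)\le1/n\quad\text{for all }x\in S_p(1/k); \tag{3.4}$$

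$$\text{for each }s>0\text{ there is }y\in S_p(s)\text{ with }\lambda(x_p-y)>2/n. \tag{3.5}$$

We show that $G=G(m,n,k)$ is porous. Take $\alpha,r_1$ from Lemma 3.3 for $\epsilon=1/k$ and $m$. Let $a\in\mathcal A$ and $r\in(0,r_1]$. As before, we may assume that there is $p\in G\cap B_w(a,\alpha r)$. By (3.5), choose $y\in S_p(\alpha r)$ with $\lambda(x_p-y)>2/n$. Let $\bar a$ be given by Lemma 3.3.

Suppose that $b\in G\cap B_w(\bar a,\alpha r)$. By (3.3),

$$x_p\in S_p(\alpha r)\subset S_b(1/k).$$

Condition (3.4) for $b$ therefore gives $\lambda(x_p-x_b)\le1/n$. Since $x_b$ minimizes $f_b$, (3.3) also gives $\lambda(x_b-y)\le h_b(y)\le1/k\le1/n$. Consequently

$$\lambda(x_p-y)\le\lambda(x_p-x_b)+\lambda(x_b-y)\le2/n,$$

contrary to the choice of $y$. Hence $G$ is porous.

**Step 3. Conclusion.** Let $\mathcal F$ be the complement of the union of all the sets $E(C,m,n)$ and $G(m,n,k)$. We claim that the problem for $f_a$ is well posed whenever $a\in\mathcal F\cap\mathcal O$.

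Fix integers $m\ge\max\{1,v(a)\}$ and $n\ge2$. Since $h_a(x_a)=0$, condition (3.4) holds for $p=a$ and some $k\ge n$. Hence (3.5) fails for $p=a$. There is thus $s\in(0,1/k]$ such that $\lambda(x-x_a)\le1/n$ and $\lambda(x_a-x)\le2/n$ for all $x\in S_a(s)$. By (2.1),

$$\|x-x_a\|\le\frac{3(N+1)}{n}\qquad\text{for all }x\in S_a(s). \tag{3.6}$$

Take $L,t_0$ from Lemma 3.2 for $m$, and put $t=\min\{t_0,s/(3L)\}$. If $d_w(a,b)\le t$ and $x\in S_b(t)$, then $x\in S_a(s)$ and

$$|f_b(x)-v(a)|\le(1+L)t\le1/n.$$

Since $n$ is arbitrary, this and (3.6) prove the claim.

If the problem for $f_a$ is order well posed, then $a\in\mathcal O$. This gives assertion 1. Assertions 2 and 3 follow from Step 1, Proposition 2.2 and the claim. □

## 4. Applications to spaces of increasing functions

Let $\mathcal M$ be the set of increasing lower semicontinuous functions $f:K\to\mathbb R\cup\{+\infty\}$ with a finite infimum. A function is *coercive* if its sublevel sets are bounded, and *quasiconvex* if they are convex. It is *convex* if its extension by $+\infty$ to $X$ is convex. Continuous functions are understood to be finite valued.

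Put $\theta(t)=t/(1+t)$, with the conventions $\theta(\infty)=1$, $\ln\infty=\infty$ and $\infty-\infty=0$. Define

$$d_u(f,g)=\theta\Bigl(\sup_K|f-g|\Bigr),\qquad d_l(f,g)=\theta\Bigl(\sup_K|\ln(1+f)-\ln(1+g)|\Bigr).$$

The second metric is defined for nonnegative functions, and $d_l\le d_u$ on them. We call the following spaces *admissible*. In each of them $f_a=a$.

**(I)** The set of all $f\in\mathcal M$ having a prescribed, possibly empty, selection of these properties: finite valued, continuous, uniformly continuous, coercive, quasiconvex, nonnegative. Here $d_w=d_s=d_u$.

**(II)** A set as in (I) for which nonnegativity is prescribed, with $d_w=d_l$ and $d_s=d_u$.

**(III)** For a fixed $\gamma>0$, the set of all convex $f\in\mathcal M$ with $f(x)\ge\gamma\|x\|$ on $K$, or its subset of finite valued functions, or its subset of continuous functions. Here $d_w=d_s=d_l$.

All the defining properties survive passage to a $d_s$-limit, so these spaces are $d_s$-complete. They include all the spaces of [15, Theorems 4.2–4.7], with the same pairs of metrics.

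**Theorem 4.1.** *Let $X_+$ be normal, let $K\subset X$ be nonempty and closed, and let $\mathcal A$ be admissible. There is a set $\mathcal F\subset\mathcal A$, whose complement is σ-porous with respect to $(d_w,d_s)$, such that the following assertions hold for every $f\in\mathcal F$.*

1. *Suppose that $X_+$ is fully regular, or that all bounded subsets of $K$ are relatively weakly compact. Then either (1.1) is well posed or $\|w_k\|\to\infty$ for every minimizing sequence $(w_k)$. In particular, (1.1) is well posed if $f$ is coercive.*
2. *If $X_+$ is regular and $K$ is bounded from below, then (1.1) is well posed.*
3. *If $X_+$ is regular or $K$ is weakly countably determined, then (1.1) is either well posed or has no solution.*
4. *If $K$ is countably separated, then (1.1) has at most one solution.*

*Proof.* It suffices to verify the hypotheses of Theorem 3.1. Assertion 1 then follows from the case (B1), assertion 2 from (B2), assertion 3 from (B2) and (B3), and assertion 4 from the last part of that theorem. Hypothesis (H1) holds by definition.

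If $d_w=d_u$, then (H3) holds with $\beta=1/2$ and $\rho=1$. If $d_w=d_l$, take $\beta=1/(4(m+1))$ and $\rho=1$. For $r\in(0,1]$, the inequality $d_l(f,g)\le\beta r$ gives $|\ln(1+f)-\ln(1+g)|\le2\beta r\le1$. So if $f(x)\le g(x)$ and $f(x)\le m$, then

$$g(x)-f(x)\le(m+1)(e^{2\beta r}-1)\le4(m+1)\beta r=r.$$

By symmetry, (H3) follows.

We verify (H2′) with $r_0=1$. Fix $\epsilon\in(0,1)$ and $m\ge1$. Let $f\in\mathcal A$ satisfy $v(f)\le m$, and let $r\in(0,1]$.

In cases (I) and (II), take $\delta=\epsilon/2$. Given $y\in S_f(\delta r)$, define

$$\bar f(x)=\max\bigl\{f(x),\ v(f)+r\min\{1,\lambda(x-y)\}\bigr\}.$$

The second entry of the maximum is bounded, Lipschitz, increasing and quasiconvex on $X$. Also $f\le\bar f\le f+r$. Hence $\bar f\in\mathcal A$ and $d_u(f,\bar f)\le r$. Since $\bar f(y)=f(y)$, every $x\in S_{\bar f}(\delta r)$ satisfies

$$v(f)+r\min\{1,\lambda(x-y)\}\le\bar f(x)\le f(y)+\delta r\le v(f)+\epsilon r.$$

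As $\epsilon<1$, this gives $\lambda(x-y)\le\epsilon$.

In case (III), put $\kappa=\gamma/(m+1)$ and $\delta=\min\{1,\kappa\epsilon/2\}$. Given $y\in S_f(\delta r)$, define

$$\bar f(x)=f(x)+\kappa r\lambda(x-y).$$

Then $\bar f\in\mathcal A$. Since $\gamma\|y\|\le f(y)\le m+1$, we have

$$\kappa\lambda(x-y)\le\kappa\|x\|+\kappa\|y\|\le f(x)+1.$$

Thus $1+f\le1+\bar f\le(1+r)(1+f)$, and so $d_l(f,\bar f)\le r$. Every $x\in S_{\bar f}(\delta r)$ satisfies

$$v(f)+\kappa r\lambda(x-y)\le\bar f(x)\le f(y)+\delta r\le v(f)+2\delta r.$$

Hence $\lambda(x-y)\le\epsilon$. □

The principle also applies to increasing perturbations of a fixed function, which need not itself be increasing. Let $\mathcal L$ be the set of bounded Lipschitz increasing functions on $X$, with

$$d_w(g_1,g_2)=\sup_X|g_1-g_2|,\qquad d_s(g_1,g_2)=d_w(g_1,g_2)+\operatorname{Lip}(g_1-g_2).$$

This space is $d_s$-complete.

**Theorem 4.2.** *Let $\psi:K\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with a finite infimum. Then the conclusions of Theorem 3.1 hold for $\mathcal A=\mathcal L$ and $f_g=\psi+g|_K$.*

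*Proof.* Hypotheses (H1) and (H3) are immediate. For (H2′), take $\delta=\epsilon/4$ and $r_0=1$. Given $y\in S_g(\delta r)$, put

$$\bar g(x)=g(x)+\tfrac r2\min\{1,\lambda(x-y)\}.$$

Then $\bar g\in\mathcal L$ and $d_s(g,\bar g)\le r$. If $x\in S_{\bar g}(\delta r)$, then

$$v(g)+\tfrac r2\min\{1,\lambda(x-y)\}\le f_{\bar g}(x)\le f_g(y)+\delta r\le v(g)+\tfrac{\epsilon r}{2}.$$

Hence $\lambda(x-y)\le\epsilon$. □

When $X_+=\{0\}$, we have $\lambda=\|\cdot\|$ and (B4) holds. Theorem 4.2 then gives the Lipschitz case of the principle of Deville and Revalski [5].

## 5. Necessity of the assumptions

The connection between regularity properties of a cone and the existence of minimal elements is well known in vector optimization (see, e.g., [7]). We include the construction that we need.

**Theorem 5.1.** *Suppose that $X_+$ is normal but not fully regular. Then there is a nonempty bounded closed convex set $K\subset X$ such that:*

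1. *no function in $\mathcal M$ has a unique minimizer;*
2. *in every admissible space on $K$, the functions which attain their infimum form a σ-porous set.*

*If $X_+$ is not regular, then $K$ can also be chosen bounded from below.*

*Proof.* Take a bounded decreasing sequence $(x_n)$ which does not converge. If the cone is not regular, take it with a lower bound; boundedness then follows from (1.2). After deleting repetitions, we have $x_{n+1}\ne x_n$ for all $n$. Let $K$ be the closed convex hull of the sequence. It is bounded and separable, and any lower bound of the sequence is a lower bound of $K$.

We show that $K$ has no minimal element. Let $y\in K$, and write $y=\lim_jy_j$, where $y_j=\sum_kt_{jk}x_k$ are finite convex combinations. By a diagonal argument, we may assume that $t_{jk}\to t_k$ for every $k$.

Suppose that all the $t_k$ vanish. For each $n$,

$$y_j\le x_n+\sum_{k<n}t_{jk}(x_k-x_n),$$

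so $y\le x_n$. On the other hand, for fixed $j$ we have $x_n\le y_j$ for all large $n$. By (1.2),

$$\limsup_n\|x_n-y\|\le N\|y_j-y\|.$$

Letting $j\to\infty$ gives $x_n\to y$, a contradiction.

Hence $t_k>0$ for some $k$. The points $y_j-t_{jk}(x_k-x_{k+1})$ are convex combinations of the $x_n$. Their limit $y-t_k(x_k-x_{k+1})$ belongs to $K$, lies below $y$, and differs from $y$. Thus $y$ is not minimal.

A unique minimizer of an increasing function would be a minimal element, so assertion 1 holds. In particular, no problem with $f\in\mathcal M$ is well posed. Since $K$ is separable, assertion 2 follows from Theorem 4.1(3). □

The admissible spaces on this set $K$ are complete and contain all large constant functions, so they are not σ-porous in themselves. Theorems 4.1 and 5.1 therefore give two characterizations among closed normal cones.

- The cone is fully regular if and only if, for every nonempty closed $K$, the ill-posed problems are σ-porous in the space of coercive continuous functions in $\mathcal M$ with the metric $d_u$.
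- The cone is regular if and only if, for every nonempty closed $K$ bounded from below, the ill-posed problems are σ-porous in the space of continuous functions in $\mathcal M$ with the metric $d_u$.

For a fixed set $K$, condition (B4) is exactly what makes the variational principle valid without further assumptions. It is a completeness condition of Smyth type for the quasi-metric $\lambda(x-y)$. The proof of necessity follows the usual pattern for converses of the Ekeland and Caristi theorems (see [2]).

**Theorem 5.2.** *Let $X_+$ be normal and let $K$ be nonempty and closed. Then (B4) holds if and only if the ill-posed problems form a σ-porous set in every family on $K$ satisfying (H1), (H2′) and (H3).*

*Proof.* Sufficiency is part of Theorem 3.1. Suppose that $(x_n)$ is an almost decreasing sequence in $K$ which does not converge. By Lemma 2.1 it has no convergent subsequence, so we may assume that its terms are distinct. Define

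$$\psi(x_n)=\frac1n+\sum_{i\ge n}\lambda(x_{i+1}-x_i),$$

and put $\psi=+\infty$ elsewhere on $K$. Every subset of $\{x_n:n\ge1\}$ is closed, so $\psi$ is lower semicontinuous. The family $\psi+g|_K$, $g\in\mathcal L$, satisfies the three hypotheses by the proof of Theorem 4.2.

Let $g\in\mathcal L$ with $\operatorname{Lip}(g)\le1$. If $u\ge x-y$, then $g(x)\le g(y+u)\le g(y)+\|u\|$. Thus $g(x)-g(y)\le\lambda(x-y)$, and

$$(\psi+g)(x_{n+1})-(\psi+g)(x_n)\le\frac1{n+1}-\frac1n<0.$$

So $\psi+g$ has no minimizer on $K$. The unsolvable problems therefore contain a ball of the complete space $(\mathcal L,d_s)$, and do not form a σ-porous set. □

**Example 5.3.** The assumption in Theorem 4.1(3) cannot be omitted. Let $X=\ell_\infty$ with its usual order, and put $\mathbf 1=(1,1,\dots)$. Here $x\le\lambda(x)\mathbf 1$ for every $x$. Partition the positive integers into sets $I_k$ of cardinality $k$, $k\ge1$, and put

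$$K=\Bigl\{x\ge0:\ \sum_{i\in I_k}x(i)\ge k\ \text{ for all }k\Bigr\}.$$

This set is closed, convex, bounded from below and countably separated, and $K+X_+=K$. Let $\mathcal A$ be the space of uniformly continuous functions in $\mathcal M$ with the metric $d_u$. We show that *outside a σ-porous set every problem has exactly one solution, although no problem in $\mathcal A$ is well posed.*

By Step 1 of the proof of Theorem 3.1, property (P) holds outside a σ-porous set. Let $f$ have this property. The proof of Proposition 2.2 gives an almost decreasing minimizing sequence $(x_n)$. The points

$$z_n=x_n+\sum_{i\ge n}\lambda(x_{i+1}-x_i)\,\mathbf 1$$

form a decreasing sequence in $K$, which is minimizing by uniform continuity. Its coordinatewise limit $z$ belongs to $K$, because each constraint involves only finitely many coordinates. Since $f(z)\le f(z_n)$ for all $n$, the point $z$ is a minimizer. It is unique by Proposition 2.2(2).

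Now let $z$ be a minimizer of an arbitrary $f\in\mathcal A$. Choose $i_k\in I_k$ with $z(i_k)\ge1$, and put $w_k=z+k^{-1}\mathbf 1-e_{i_k}$. Then $w_k\in K$ and

$$f(w_k)\le f(z+k^{-1}\mathbf 1)\to f(z),\qquad \|w_k-z\|\ge1-1/k.$$

Thus the problem for $f$ is not well posed.

**Remark 5.4.** Normality is also needed in order to pass from solvability to well-posedness. If a closed convex cone is not normal, there are $0\le u_n\le w_n$ with $\|u_n\|=1$ and $\|w_n\|\le1/n$. Let $K$ be the closed convex hull of $0$ and these points. It is separable and bounded, and $0$ is its least element. Every continuous increasing function on $K$ satisfies $f(0)\le f(u_n)\le f(w_n)\to f(0)$. Hence all these problems are solvable, and none is well posed.
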